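# The Optimal VC Bound for Consistent Classifiers Is the Sample Compression Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best risk bound that the VC dimension can give to a classifier making no training error. The answer is the sample compression bound $\binom md(1-\epsilon)^{m-d}\le\delta$, and it is exact as $d\to\infty$ for every accuracy $\epsilon\in(0,1)$. First, a counting argument shows that all VC classes obey this bound up to a factor $O(\sqrt m)$ in $\delta$. Second, we construct classes of VC dimension $d$ on which no proper learner does better, and on which hand-picked examples do no better than random ones. This gives the exact asymptotic sample complexity of proper PAC learning and the exact asymptotic size of $\epsilon$-nets. The construction superposes exponentially many copies of a class at a negligible cost in VC dimension. Iterating it shows that the constant in the $\sqrt{d/m}$ chaining bound is at least $\sqrt2$.

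## 1. Introduction

Since the work of Vapnik and Chervonenkis (1971), Haussler and Welzl (1987) and Blumer et al. (1989), it has been known that $O(\frac d\epsilon\ln\frac1\epsilon+\frac1\epsilon\ln\frac1\delta)$ examples suffice to certify a risk of at most $\epsilon$, with confidence $1-\delta$, for every consistent classifier in a class of VC dimension $d$. This order is necessary for arbitrary consistent learners (Auer and Ortner, 2007), and even for the best *proper* learner, one whose output belongs to the class (Bousquet et al., 2020). Improper learners can avoid the factor $\ln\frac1\epsilon$ (Hanneke, 2016).

Certifying a given classifier requires the value of the bound, and much less is known about it. Goldberg (1996) studied the exact sample complexity for $d=1$. Komlós, Pach and Woeginger (1992) showed that the worst-case size of a smallest $\epsilon$-net lies between $d-2$ and $d$ times $\frac1\epsilon\ln\frac1\epsilon$ as $\epsilon\to0$. This leaves the question open at any fixed accuracy. Explicit upper bounds were improved by Shawe-Taylor, Anthony and Biggs (1993) and Catoni (2004), and recently by Portier (2026) and Iosevich, Vagharshakyan and Wyman (2026). None of them comes with a matching lower bound.

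Our starting point is the hypergeometric tail inversion (HTI) bound of Leboeuf, LeBlanc and Marchand (2021), which removes nearly all the slack from the classical ghost sample proof. Its authors compare it to the bound for a sample compression scheme of size $d$. With no training error, the latter reads (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995)
$$\binom md(1-\epsilon)^{m-d}\le\delta. \tag{1}$$
They observe that compression remains tighter, and note that its bound might not be valid for VC classes. Compression itself cannot settle the matter, since proper schemes may need size exponential in $d$ (arXiv:2612.44200). The best VC bound could thus lie on either side of (1).

We show that it is (1). As $d\to\infty$ with $m/d\to\alpha>1$ and $\delta$ fixed, the smallest risk that can be certified tends to
$$\epsilon^*(\alpha)=1-\Big(1-\frac1\alpha\Big)\,\alpha^{-1/(\alpha-1)}. \tag{2}$$
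The same curve governs the best proper learner and the best choice of examples. For instance, matching random guessing takes about $4.40\,d$ examples, and a risk of $10\%$ takes about $46.9\,d$.

The upper bound is short, and the main work is the lower bound. Two sources of overfitting are classical: a large random family of sets (Komlós, Pach and Woeginger, 1992), and the freedom to change the prediction on $d$ points (as in Auer and Ortner, 2007). Each uses up the whole VC dimension, and neither reaches (2). Our key lemma shows that both can be had while paying for the dimension only once. To defeat all proper learners, we also hide the target in the support of the distribution, an idea of Daniely and Shalev-Shwartz (2014) used by Bousquet et al. (2020).

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 iterates the construction to treat classifiers that make training errors; there we obtain lower bounds only. Section 5 gives numerical values.

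## 2. Definitions and Notation

We consider binary classification and identify a classifier $h$ with the subset of the instance space $\mathcal X$ on which it predicts $1$. Classes are assumed countable, to avoid measurability questions. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ and a sample $S$ of $m$ examples, $R_{\mathcal D}(h)$ and $R_S(h)$ are the true and empirical zero-one risks. A classifier is *consistent* if $R_S(h)=0$. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\mathrm{kl}(\theta\|q)=\theta\ln\frac\theta q+(1-\theta)\ln\frac{1-\theta}{1-q}$.

**Definition 1 (Three sample sizes).** Each quantity below is the least $m$ such that the stated property holds for every class $\mathcal H$ of VC dimension at most $d$.

- $m_{\rm all}(d,\epsilon,\delta)$: for every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, all consistent $h\in\mathcal H$ have $R_{\mathcal D}(h)\le\epsilon$.
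- $m_{\rm prop}(d,\epsilon,\delta)$: some learner, possibly randomized, maps samples of size $m$ to $\mathcal H$ and achieves risk at most $\epsilon$ with probability at least $1-\delta$ whenever some member of $\mathcal H$ has zero risk.
- $m_{\rm net}(d,\epsilon)$: for every finitely supported $\mathcal D$, one can choose $m$ examples in its support so that all consistent $h\in\mathcal H$ have $R_{\mathcal D}(h)\le\epsilon$.

The last quantity is the worst-case size of a smallest $\epsilon$-net. Each property is preserved when $m$ increases. For $\delta<1$, both $m_{\rm prop}$ and $m_{\rm net}$ are at most $m_{\rm all}$.

If $m/d\to\alpha>1$, the left-hand side of (1) equals $e^{-d\,\Phi(\alpha,\epsilon)+o(d)}$, where
$$\Phi(\alpha,\epsilon)=(\alpha-1)\ln\frac{\alpha-1}{1-\epsilon}-\alpha\ln\alpha=\alpha\,\mathrm{kl}\big(\tfrac1\alpha\,\big\|\,\epsilon\big)-\ln\tfrac1\epsilon. \tag{3}$$
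As a function of $\alpha$, it starts from $0$ at $\alpha=1$, decreases until $\alpha=1/\epsilon$, and then increases to infinity. For $\lambda\ge0$, let $\alpha^*(\epsilon,\lambda)$ be the unique $\alpha>1$ with $\Phi(\alpha,\epsilon)=\lambda$. For $\lambda=0$, this is the inverse of (2).

## 3. The Optimal Bound for Consistent Classifiers

We state the main theorem and prove its upper half. We then give the construction and use it to prove the lower half.

### 3.1 The Main Bound

**Theorem 2 (Optimal VC bound).** *Fix $\epsilon\in(0,1)$ and $\lambda\ge0$. Let $\delta_d>0$ be bounded away from $1$ and satisfy $\frac1d\ln\frac1{\delta_d}\to\lambda$. Then*
$$\lim_{d\to\infty}\frac{m_{\rm all}(d,\epsilon,\delta_d)}d=\lim_{d\to\infty}\frac{m_{\rm prop}(d,\epsilon,\delta_d)}d=\alpha^*(\epsilon,\lambda),\qquad \lim_{d\to\infty}\frac{m_{\rm net}(d,\epsilon)}d=\alpha^*(\epsilon,0).$$

A fixed confidence level corresponds to $\lambda=0$. In the worst case, therefore, the best proper learner saves only a vanishing fraction of the examples needed by the worst consistent one. As $\epsilon\to0$,
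$$\alpha^*(\epsilon,0)=\frac1\epsilon\Big(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+1+o(1)\Big).$$

The upper half of the theorem holds in a non-asymptotic form.

**Theorem 3.** *Let $\mathcal H$ have VC dimension at most $d$, where $1\le d\le m$. For every $\mathcal D$ and every $\epsilon\in(0,1)$,*
$$\Pr_{S\sim\mathcal D^m}\big[\exists h\in\mathcal H:\ R_S(h)=0,\ R_{\mathcal D}(h)\ge\epsilon\big]\le\sqrt{1+12m\epsilon}\,\binom md(1-\epsilon)^{m-d}.$$

The proof uses a ghost sample on which the classifier errs *everywhere*. The double counting is in the spirit of Clarkson and Shor (1989).

**Proof.** Call the probability $F$, and draw $m+j$ examples, where $j\ge0$. Let $\mathcal I$ be the family of $j$-element sets $I\subseteq[m+j]$ such that some $h\in\mathcal H$ errs exactly on the examples indexed by $I$.

Fix a $j$-element set $I$. With probability $F$, some classifier of risk at least $\epsilon$ is consistent with the $m$ examples outside $I$. Select one using these examples only. It errs on all the examples of $I$ with conditional probability at least $\epsilon^j$. Hence
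$$\mathbb E|\mathcal I|\ge\binom{m+j}j\epsilon^jF. \tag{4}$$

On the other hand, $|\mathcal I|\le\binom{m+j}d$. This is immediate if $j<d\le m$. For $j\ge d$ it is the bound of Frankl and Pach (1984), whose argument we recall. If $\mathcal I$ were larger, there would be a nonzero vector $(c_I)_{I\in\mathcal I}$ such that $g(T)=\sum_{I\supseteq T}c_I$ vanishes for all $|T|=d$. For $|T|<d$, summing over the $d$-element supersets of $T$ gives $\binom{j-|T|}{d-|T|}g(T)=0$. Since $g(I)=c_I$, there is an inclusion-minimal $T$ with $g(T)\ne0$, and $|T|>d$. By inclusion–exclusion, $\sum_{I:\,I\cap T=V}c_I=\pm g(T)\neq0$ for every $V\subseteq T$. So $\mathcal H$ shatters the instances indexed by $T$, a contradiction.

Put $u=m-d$. Combining this bound with (4) gives
$$F\le\frac{\binom md}{\binom{u+j}j\epsilon^j}=\binom md\frac{(1-\epsilon)^{u+1}}{a_j},\qquad a_j=\binom{u+j}j\epsilon^j(1-\epsilon)^{u+1}.$$
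The $a_j$ form a negative binomial distribution with variance $\sigma^2=(u+1)\epsilon/(1-\epsilon)^2$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $\max_ja_j$, with variance $\sigma^2+\frac1{12}$. A density bounded by $a$ has variance at least $1/(12a^2)$, so $\max_ja_j\ge(1+12\sigma^2)^{-1/2}$. Choose the maximizing $j$ and use $(1-\epsilon)^2(1+12\sigma^2)\le1+12m\epsilon$. ∎

### 3.2 Random Copies of a Class

The left-hand side of (1) factors as $\epsilon^{-d}\cdot\binom md\epsilon^d(1-\epsilon)^{m-d}$. This is the expected number of sets containing exactly $d$ sample points among $\epsilon^{-d}$ random sets of measure $\epsilon$. It suggests taking that many random sets, and letting a classifier delete any $d$ points from one of them.

The difficulty is that this inflates the VC dimension. On points inside one of the sets, deletions supply the labelings with few zeros, while the other sets supply those with few ones. We repair this by cutting each set into blocks, with a separate deletion budget in each block. A set can then be ruled out by labeling only a few points.

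**The construction.** Fix $q\in(0,1)$ and $C>0$. Let $b$ be a large integer and $n=b^2$. Let $\mathcal G$ be a class of VC dimension at most $b$ on a set $U$ with $|U|\le b^C$. Define
$$\Omega=\{\star\}\cup([b]\times U),$$
and call the sets $\{j\}\times U$ *blocks*. Let $\mathcal G^b$ consist of the sets $\bigcup_j\{j\}\times g_j$ with $g_1,\dots,g_b\in\mathcal G$. None of them contains $\star$. Let $\nu_q$ be the distribution that gives mass $1-q$ to $\star$ and spreads mass $q$ uniformly over the rest of $\Omega$.

Put $N=\lfloor q^{-n}\rfloor$, $M=b^{12}|\Omega|^2$ and $\mathcal X=[M]$. Draw maps $\phi_1,\dots,\phi_N:\mathcal X\to\Omega$ whose values are all independent with distribution $\nu_q$. Set
$$\mathcal H_i=\{\phi_i^{-1}(g):g\in\mathcal G^b\},\qquad \mathcal H=\bigcup_{i=1}^N\mathcal H_i.$$
One copy $\mathcal H_i$ can already have VC dimension $n$. The next lemma shows that the other copies add almost nothing.

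**Lemma 4 (Random copies).** *As $b\to\infty$, the following hold with probability $1-e^{-\omega(n)}$.*

1. *The VC dimension of $\mathcal H$ is at most $n+n^{4/5}$.*
2. *For all $i\ne i'$ and $z,z'\in\Omega$, the size of $\phi_i^{-1}(z)\cap\phi_{i'}^{-1}(z')$ lies between $(1\pm b^{-3})M\nu_q(z)\nu_q(z')$. Consequently, $|\phi_i^{-1}(z)|$ lies between $(1\pm b^{-3})M\nu_q(z)$.*

**Proof.** Below, $c$ denotes positive constants depending only on $q$. Each count in item 2 is binomial with mean at least $cb^{12}$. By Chernoff's inequality, it leaves the stated range with probability at most $2e^{-cb^6}=2e^{-cn^3}$. There are $e^{O(n)}$ counts, which proves item 2.

For item 1, let
$$s=n+\lceil n^{4/5}\rceil,\qquad r=\lceil n^{1/4}\rceil,\qquad t=r(b+1)=O(n^{3/4}).$$
For large $n$ we have $s-t>n$. Given $T\subseteq\mathcal X$ of size $s$, call an index $i$ *exceptional* if $\phi_i$ sends at most $t$ points of $T$ to $\star$. The indices are exceptional independently, and the expected number of exceptional ones is at most
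$$N\binom st q^{s-t}\le s^tq^{s-t-n}\le e^{-cn^{4/5}}.$$
Thus $T$ has $r$ or more exceptional indices with probability at most $e^{-crn^{4/5}}\le e^{-cn^{21/20}}$. There are at most $M^s=e^{O(n\ln n)}$ sets $T$. With probability $1-e^{-\omega(n)}$, each of them therefore has fewer than $r$ exceptional indices.

Assume this, and fix $T$. We build a labeling of $T$ that $\mathcal H$ does not realize. Treat the exceptional indices one at a time, labeling at most $b+1$ new points for each. More than $n=b^2$ points remain unlabeled throughout. For the current index $i$ there are two cases.

- If $\phi_i$ sends some unlabeled point to $\star$, label that point $1$.
- Otherwise, $\phi_i$ sends some $b+1$ unlabeled points to a single block. Since $\mathcal G$ has VC dimension at most $b$, the class $\mathcal H_i$ does not shatter them. Give them a labeling that it misses.

In both cases, no member of $\mathcal H_i$ agrees with the labels. Finally, label all remaining points $1$. At most $t$ points have label $0$. A non-exceptional index $i$ sends more than $t$ points of $T$ to $\star$, and one of them has label $1$, so $\mathcal H_i$ is excluded as well. Hence no set of size $s$ is shattered. ∎

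Given a large $d$, we always take the largest $b$ with $n+n^{4/5}\le d$. Then $\mathcal H$ has VC dimension at most $d$, and $n=d-o(d)$.

### 3.3 The Tightness of Theorem 3

To defeat proper learners, the deleted sample points must look like ordinary instances. We therefore delete graphs of polynomials, which have negligible measure and can pass through any $b$ points with distinct abscissas.

**Proposition 5.** *Fix $0<\epsilon<q<1$ and $\alpha>1$, and write $\Phi=\Phi(\alpha,q)$. For $n=b^2\to\infty$ and $m=\lfloor\alpha n\rfloor$, there is a finite class $\mathcal H$ of VC dimension at most $n+n^{4/5}$ with the following properties.*

1. *For every proper learner using $m$ examples, there is a realizable distribution on which its risk exceeds $\epsilon$ with probability at least $e^{-n\Phi_+-o(n)}$. If $\Phi<0$, this probability is $1-o(1)$.*
2. *If $\Phi<0$ and $\mathcal D$ is uniform on $\mathcal X\times\{0\}$, then every choice of $m$ examples in the support of $\mathcal D$ admits a consistent $h\in\mathcal H$ with $R_{\mathcal D}(h)>\epsilon$.*

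**Proof.** Take a prime $p\in[b^4,2b^4]$ and $U=\mathbb F_p^2$. Let $\mathcal G$ consist of the complements of the graphs of polynomials of degree less than $b$. Two distinct graphs share at most $b-1$ points. So if $b+1$ points lie on one graph, no graph contains exactly $b$ of them, and $\mathcal G$ has VC dimension at most $b$.

Apply the construction of Section 3.2. For a tuple $f=(f_1,\dots,f_b)$ of such polynomials, let $\Gamma_f\subseteq\Omega$ be the union of their graphs, with $f_j$ placed in block $j$. Then $\nu_q(\Gamma_f)=q/p$, and the classifiers are
$$h_{i,f}=\mathcal X\setminus\phi_i^{-1}\big(\{\star\}\cup\Gamma_f\big).$$

*Light sequences.* Call a sequence in $\Omega^m$ *$\ell$-light* if exactly $\ell$ of its terms differ from $\star$, each block contains at most $b$ terms, and the terms in any one block have distinct abscissas. By interpolation, a uniformly random $f$ places all these $\ell$ terms in $\Gamma_f$ with probability exactly $p^{-\ell}$.

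Let $\theta=(1-b^{-1/3})n/m$. Let $\pi_\ell$ and $\beta_\ell$ be the probabilities of being $\ell$-light under $\nu_q^m$ and $\nu_\theta^m$ respectively. Then
$$\beta_\ell=w_\ell\pi_\ell,\qquad w_\ell=\Big(\frac\theta q\Big)^\ell\Big(\frac{1-\theta}{1-q}\Big)^{m-\ell}.$$
Under $\nu_\theta^m$, a block receives $b-b^{2/3}$ terms on average. By Chernoff's inequality, some block receives more than $b$ with probability at most $be^{-b^{1/3}/3}$. Two terms share a block and an abscissa with probability at most $m^2/(bp)=O(1/b)$. Hence $\sum_{\ell\le n}\beta_\ell=1-o(1)$.

Let $\Lambda=\{\ell\le n:\beta_\ell\ge n^{-2}\}$. We still have $\sum_{\ell\in\Lambda}\beta_\ell=1-o(1)$. By Hoeffding's inequality, every $\ell\in\Lambda$ satisfies $|\ell-\theta m|\le\sqrt{m\ln n}$, so $\ell=n-o(n)$. Since $\theta\to1/\alpha$, this gives $\ln w_\ell=n\alpha\,\mathrm{kl}(\frac1\alpha\|q)+o(n)$. By (3),
$$N\pi_\ell=N\beta_\ell/w_\ell=e^{-n\Phi+o(n)}\qquad\text{uniformly over }\ell\in\Lambda. \tag{5}$$

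*Choosing the maps.* Let $\mathcal S$ be the set of sequences of $m$ distinct instances, so that $|\mathcal S|=(1-o(1))M^m$. For $S\in\mathcal S$, let $Z_\ell(S)$ be the number of indices $i$ for which $\phi_i(S)$ is $\ell$-light. It is binomial with parameters $N$ and $\pi_\ell$. Define
$$Y=\frac1{NM^m}\sum_{S\in\mathcal S}\sum_{\ell\in\Lambda}w_\ell\,\big(Z_\ell(S)-1\big)_+ .$$
For a binomial variable $Z$ with parameters $N\ge2$ and $\pi$, counting the successes that follow an earlier success gives $\mathbb E(Z-1)_+=\pi\sum_{i=0}^{N-1}(1-(1-\pi)^i)$. Keeping the terms with $i\ge N/2$, and separately using $(Z-1)_+\ge Z-1$, we get
$$\frac{\mathbb E(Z-1)_+}{N\pi}\ge\max\Big\{\frac{1-e^{-N\pi/2}}3,\ 1-\frac1{N\pi}\Big\}.$$
Moreover,
$$\mathbb EY=(1-o(1))\sum_{\ell\in\Lambda}\beta_\ell\,\frac{\mathbb E(Z_\ell-1)_+}{N\pi_\ell}.$$
Together with (5), this yields
$$\mathbb EY\ge e^{-n\Phi_+-o(n)},\qquad\text{and}\qquad \mathbb EY\ge1-o(1)\ \text{ if }\Phi<0. \tag{6}$$

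Call the maps *good* if they satisfy both conclusions of Lemma 4 and if, when $\Phi<0$, every $S\in\mathcal S$ has a light image under some $\phi_i$. For any $\ell\in\Lambda$, the last condition fails with probability at most $M^me^{-N\pi_\ell}$, which is $e^{-\omega(n)}$ by (5). Since $Y\le\sum_{\ell\in\Lambda} w_\ell=e^{O(n)}$ always, the maps that are not good contribute $e^{-\omega(n)}$ to $\mathbb EY$. We can therefore fix good maps for which $Y$ itself satisfies the lower bounds in (6).

*Proof of item 2.* Any $m$ instances are contained in some $S\in\mathcal S$. Choose $i$ such that $\phi_i(S)$ is light, and choose $f$ interpolating its terms other than $\star$. Then $h_{i,f}$ predicts $0$ on $S$. By Lemma 4, its risk is at least $(1-b^{-3})q(1-1/p)$, which exceeds $\epsilon$ for large $b$.

*Proof of item 1.* Define $\mathcal D_{i,f}$ as follows. The label is $0$. The instance is uniform on $\phi_i^{-1}(\star)$ with probability $1-\theta$, and uniform on $\phi_i^{-1}(\Gamma_f)$ with probability $\theta$. The classifier $h_{i,f}$ has zero risk, so $\mathcal D_{i,f}$ is realizable.

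The instance distribution is a mixture of uniform distributions on fibers of $\phi_i$. By Lemma 4, every $h\in\mathcal H_{i'}$ with $i'\ne i$ therefore satisfies
$$R_{\mathcal D_{i,f}}(h)\ge\frac{1-b^{-3}}{1+b^{-3}}\,q\Big(1-\frac1p\Big)>\epsilon$$
for large $b$. Assign to the learner's output an index $\hat\imath$ of a copy containing it. The learner fails whenever $\hat\imath\ne i$.

Draw $(i,f)$ uniformly, and let $Q_i$ be the distribution of the $m$ instances given $i$. If $\phi_i(S)$ is $\ell$-light, then
$$Q_i(S)\ge p^{-\ell}\Big(\frac{\theta}{(1+b^{-3})Mq/p}\Big)^{\ell}\Big(\frac{1-\theta}{(1+b^{-3})M(1-q)}\Big)^{m-\ell}=\frac{(1+b^{-3})^{-m}\,w_\ell}{M^m}.$$
Here $(1+b^{-3})^{-m}\to1$, because $m=O(b^2)$. Any rule for guessing $i$, randomized or not, satisfies
$$\Pr[\hat\imath\ne i]\ge\frac1N\sum_{S\in\mathcal S}\Big(\sum_iQ_i(S)-\max_iQ_i(S)\Big)\ge(1-o(1))\,Y.$$
The second inequality holds because, after removing one index, at least $(Z_\ell(S)-1)_+$ indices with an $\ell$-light image remain for each $\ell$. Some pair $(i,f)$ has failure probability at least this average. ∎

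**Proof of Theorem 2.** Let $\alpha>\alpha^*(\epsilon,\lambda)$ and $m=\lceil\alpha d\rceil$. The bound of Theorem 3 is $e^{-d\,\Phi(\alpha,\epsilon)+o(d)}$, which is below $\delta_d$ for large $d$. This proves the upper bounds on $m_{\rm all}$ and $m_{\rm prop}$. Taking $\delta_d=1/2$ proves the one on $m_{\rm net}$.

Now let $1<\alpha<\alpha^*(\epsilon,\lambda)$. Then $\Phi(\alpha,\epsilon)<\lambda$, so some $q\in(\epsilon,1)$ has $\Phi=\Phi(\alpha,q)<\lambda$. Apply Proposition 5 with $n=d-o(d)$. If $\lambda>0$, the failure probability $e^{-n\Phi_+-o(n)}$ exceeds $\delta_d$ for large $d$. If $\lambda=0$, then $\Phi<0$, and the failure probability tends to $1$. In both cases $m_{\rm all}\ge m_{\rm prop}>\lfloor\alpha n\rfloor$. When $\lambda=0$, item 2 also gives $m_{\rm net}>\lfloor\alpha n\rfloor$. Letting $\alpha$ tend to $\alpha^*(\epsilon,\lambda)$ completes the proof. ∎

## 4. More Results Using Random Copies

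Lemma 4 uses nothing about $\mathcal G$ beyond its VC dimension and the size of its domain, so the construction can be applied to its own output. This gives lower bounds for classifiers that make training errors. The proofs are in Appendix A.

### 4.1 A Lower Bound for Nonzero Empirical Risk

**Definition 6 (Attainable parameters).** A tuple $(\alpha,\rho,\epsilon,\lambda)$ with $\alpha>0$ is *attainable* if, for all large $d$, there is a class of VC dimension at most $d$ on a set $\mathcal X$ of size $d^{O(1)}$ with the following property. For $\mathcal D$ uniform on $\mathcal X\times\{0\}$ and $m=\lfloor\alpha d\rfloor$,
$$\Pr_{S\sim\mathcal D^m}\big[\exists h:\ R_S(h)\le\rho+o(1),\ R_{\mathcal D}(h)\ge\epsilon-o(1)\big]\ge e^{-\lambda d-o(d)}.$$

**Theorem 7 (Composition).** *Let $(\alpha,\rho,\epsilon,\lambda)$ be attainable, let $q,\theta\in(0,1)$, and put*
$$\lambda'=\Big(\lambda+\frac\alpha\theta\,\mathrm{kl}(\theta\|q)-\ln\frac1q\Big)_+ .$$
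*Then both of the following tuples are attainable:*
$$\Big(\frac\alpha\theta,\ \theta\rho,\ q\epsilon,\ \lambda'\Big),\qquad\Big(\frac\alpha\theta,\ 1-\theta+\theta\rho,\ 1-q+q\epsilon,\ \lambda'\Big).$$

For example, the complements of the $d$-element subsets of $[d^2]$ attain $(1,0,1,0)$. One application of the first rule gives $(\alpha,0,\epsilon,\Phi(\alpha,\epsilon)_+)$, which recovers the optimal exponent of Section 3.

### 4.2 The Constant in the Chaining Bound

Chaining gives $\mathbb E\sup_h(R_{\mathcal D}(h)-R_S(h))\le C\sqrt{d/m}$ with a large constant $C$ (Lugosi, 2002). Leboeuf, LeBlanc and Marchand (2021) ask how much could be gained by combining it with exact tail bounds. The uniform distribution on a shattered set shows that $C\ge1/\sqrt{2\pi}\approx0.40$. Alternating the two rules of Theorem 7 gives a much stronger limit.

**Theorem 8.** *For every $C<\sqrt2$ there is $\alpha_C$ such that the following holds. For each $\alpha\ge\alpha_C$, all large $d$ and $m=\lfloor\alpha d\rfloor$, some class $\mathcal H$ of VC dimension at most $d$ and some distribution $\mathcal D$ satisfy*
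$$\mathbb E_{S\sim\mathcal D^m}\sup_{h\in\mathcal H}\big(R_{\mathcal D}(h)-R_S(h)\big)\ge C\sqrt{d/m}.$$

## 5. Numerical Comparison to Other Bounds

The table gives the certified risk of a consistent classifier for $d=50$ and $\delta=0.05$. The Catoni and HTI values are those reported by Leboeuf, LeBlanc and Marchand (2021). The last column is the limit (2). It is optimal as $d\to\infty$, and is not claimed to be a lower bound at $d=50$.

| $m$ | Catoni | HTI | Theorem 3 | $\epsilon^*(m/d)$ |
|---|---|---|---|---|
| 400 | vacuous | about 0.5 | 0.358 | 0.350 |
| 2,000 | 0.300 | 0.165 | 0.115 | 0.113 |
| 20,000 | 0.053 | 0.024 | 0.0176 | 0.0174 |

At this moderate dimension, Theorem 3 is already within about $2\%$ of the limiting curve. Its ghost sample is also much smaller. The best size in its proof is $j\approx\epsilon(m-d)/(1-\epsilon)$, about $250$ for $m=2000$, against $6970$ for the HTI bound.

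## 6. Conclusion

For classifiers with no training error, we have shown that VC dimension $d$ gives asymptotically the guarantee of a compression scheme of size $d$, and no more. This determines the worst-case sample complexity of consistent learners and of proper learners, and the worst-case size of $\epsilon$-nets, at every accuracy.

Two questions remain. Our lower bounds are asymptotic in $d$, so the exact values for small dimensions are unknown. When the empirical risk is bounded away from zero, we have not proved an upper bound matching Section 4. We conjecture that the constant $\sqrt2$ of Theorem 8 is optimal as $m/d\to\infty$.

## Appendix A. Proofs of the Results of Section 4

### A.1 Proof of Theorem 7

Given $d$, choose $b$ and $n=b^2=d-o(d)$ as in Section 3.2. Let $\mathcal G$ be the class witnessing the attainability of $(\alpha,\rho,\epsilon,\lambda)$ in dimension $b$, and apply the construction to it. Put $m_0=\lfloor\alpha b\rfloor$ and $m=\lfloor\alpha d/\theta\rfloor$, so that $bm_0/m\to\theta$.

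Call a sequence in $\Omega^m$ *favorable* if each block contains exactly $m_0$ terms and these terms form a sample satisfying the event of Definition 6. We bound its probability $\pi$ under $\nu_q^m$ in three steps.

- Exactly $bm_0$ terms differ from $\star$ with probability $e^{-m\,\mathrm{kl}(\theta\|q)+o(n)}$.
- Given this, they split equally among the blocks with probability at least $(m+1)^{-b}=e^{-o(n)}$, since the equal split is the most likely one.
- Given the split, the blocks hold independent uniform samples. All of them satisfy the event with probability at least $(e^{-\lambda b-o(b)})^b=e^{-\lambda n-o(n)}$.

Since $N=\lfloor q^{-n}\rfloor$, it follows that $N\pi\ge e^{-\lambda'n-o(n)}$.

A fixed sequence of $m$ distinct instances has a favorable image under some $\phi_i$ with probability at least $1-e^{-N\pi}\ge e^{-\lambda'n-o(n)}$. So the expected fraction of sequences in $\mathcal X^m$ with a favorable image is at least $e^{-\lambda'n-o(n)}$. The conclusions of Lemma 4 fail with probability $e^{-\omega(n)}$. We can thus fix maps that satisfy them and for which this fraction is at least $e^{-\lambda'n-o(n)}$.

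Suppose that $\phi_i(S)$ is favorable, and let $g\in\mathcal G^b$ be the union of the witnesses in the blocks. The classifier $h=\phi_i^{-1}(g)$ has $R_S(h)\le\theta\rho+o(1)$. By Lemma 4, it also has $R_{\mathcal D}(h)\ge q\epsilon-o(1)$. The class has VC dimension at most $d$ and $M=d^{O(1)}$, which proves the first rule.

For the second rule, use the classifiers $\phi_i^{-1}(g\cup\{\star\})$ instead. This adds $1-\theta+o(1)$ to the empirical risk and $1-q+o(1)$ to the true risk. The complements of these classifiers form the class constructed from $\{U\setminus g:g\in\mathcal G\}$. Complementation preserves the VC dimension, so we apply Lemma 4 to that class and conclude as before. ∎

### A.2 Proof of Theorem 8

Fix $q\in(0,1)$, an integer $K\ge1$ and a number $0<c<\sqrt{2q(1-q)\ln(1/q)}$. Let $a=1/(1+q)$, so that $qa=1-a$. Starting from $\alpha_K=\alpha$, define for $t=K,\dots,1$
$$\theta_t=q+(-1)^t\frac c{\sqrt{\alpha_t}},\qquad\alpha_{t-1}=\theta_t\alpha_t .$$
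As $\alpha\to\infty$, we have $\theta_t\to q$ and
$$\alpha_t\,\mathrm{kl}(\theta_t\|q)\to\frac{c^2}{2q(1-q)}<\ln\frac1q. \tag{7}$$

A single classifier of measure $a+o(1)$ attains $(\alpha_0,a,a,0)$, by the law of large numbers. For $t=1,\dots,K$, apply Theorem 7 with parameters $q$ and $\theta_t$, using the first rule when $t$ is odd and the second when $t$ is even. For large $\alpha$, (7) shows that this produces attainable tuples $(\alpha_t,\rho_t,\epsilon_t,0)$. The risk $\epsilon_t$ equals $1-a$ for odd $t$ and $a$ for even $t$.

Under either rule, the gap $\gamma_t=\epsilon_t-\rho_t$ satisfies $\gamma_t=\theta_t\gamma_{t-1}+a|\theta_t-q|$, with $\gamma_0=0$. Hence
$$\sqrt{\alpha_t}\,\gamma_t=\sqrt{\theta_t}\,\sqrt{\alpha_{t-1}}\,\gamma_{t-1}+ac,\qquad\text{and so}\qquad\lim_{\alpha\to\infty}\sqrt\alpha\,\gamma_K=ac\,\frac{1-q^{K/2}}{1-\sqrt q}.$$
By the choice of $K$ and $c$, this limit can be made arbitrarily close to
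$$\frac{\sqrt{2q(1-q)\ln(1/q)}}{(1+q)(1-\sqrt q)},$$
which tends to $\sqrt2$ as $q\to1$. We can therefore choose $q$, $c$ and $K$ so that $\sqrt\alpha\,\gamma_K>C$ for all large $\alpha$.

Fix such an $\alpha$, and let $\Delta(S)=\sup_h(R_{\mathcal D}(h)-R_S(h))$ for the resulting class. Attainability gives $\Delta\ge\gamma_K-o(1)$ with probability at least $e^{-o(d)}$. Changing one example changes $\Delta$ by at most $1/m$, so $\Pr[\Delta\ge\mathbb E\Delta+x]\le e^{-2mx^2}$ for $x>0$ (McDiarmid, 1989). It follows that $\mathbb E\Delta\ge\gamma_K-o(1)$, which exceeds $C\sqrt{d/m}$ for large $d$. ∎
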